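# BP-MPC without LICQ: Closed-Loop Tuning of Non-Lipschitz MPC Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** BP-MPC tunes a model predictive controller by backpropagating through the closed loop. Its guarantees require a quadratic program that satisfies the linear independence constraint qualification (LICQ), which makes the policy locally Lipschitz. Both properties can fail, even with soft box constraints. We remove both requirements. Replacing an inverse by a generalized inverse gives sensitivities that obey the chain rule at degenerate solutions, for nonlinear as well as quadratic programs. These sensitivities may be unbounded. We prove that a safeguarded gradient iteration still converges whenever the closed-loop cost is continuous and the data are subanalytic. For soft-constrained quadratic MPC, continuity is automatic.

## I. Introduction

A model predictive controller (MPC) can be tuned by differentiating its optimality conditions and propagating the result along a closed-loop trajectory. Zuliani, Balta and Lygeros [1] developed this idea into BP-MPC, building on differentiable quadratic programming [2] and conservative Jacobians [3]. Their Theorem 1 gives a conservative Jacobian for the solution of a strongly convex quadratic program (QP) under LICQ. Their Theorem 2 deduces convergence of the tuning from [4], which provides convergence of the cost and criticality of the accumulation points.

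LICQ is hard to enforce during tuning, because input and state bounds can become dependent through the dynamics. A constant rank condition can replace it in sensitivity analysis [5]. In general, however, the solution of a strictly feasible, strongly convex QP is not locally Lipschitz [6]. It then has no conservative Jacobian at all.

Later work does not cover this case. The extension of BP-MPC in [7] assumes a locally Lipschitz policy, and [8] differentiates a regularized surrogate. Nonunique multipliers are allowed in [9], but for the value function. Least-squares solutions of singular sensitivity systems are used in [10], [11], and we adopt that device.

On the algorithmic side, Lai and Song [12] proved that bounded subgradient sequences of Lipschitz subanalytic functions converge for decreasing steps of order $1/k$. Chzhen and Schechtman [13] obtained rates, again for Lipschitz functions. Gradient sampling has been analyzed for directionally Lipschitz functions [14]. For general continuous functions, even the target is delicate: a subanalytic function can be nonconstant on a segment whose points all admit arbitrarily short convex combinations of nearby gradients [15].

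Our contributions are the following.

1. We extend the sensitivity formula of [1, Theorem 1] to nonlinear programs, with no rank condition and no uniqueness of multipliers (Theorem 1).
2. We prove convergence for continuous, non-Lipschitz closed-loop costs under an explicit step condition (Theorem 2). Our notion of criticality admits only finitely many critical values.
3. We enforce that condition with one closed-loop simulation per iteration and no problem constants (Theorem 3). For steps of order $1/k$, the whole parameter sequence converges.

Theorem 1 holds in every o-minimal structure. Theorems 2 and 3 need globally subanalytic data, a smaller class than in [1] that contains its examples. Following iterates across a Lipschitz stratification is an idea from [12], [13]. To handle unbounded gradients, we observe the iterates through $C^{1,1}$ functions whose gradients are tangent to all strata. Functions of class $C^1$ with this property were constructed in [16].

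Section II states the problem, and Section III introduces the calculus. Sections IV and V contain the main results, and Section VI gives examples. The convergence proofs are in the Appendix.

*Notation.* We write $P_{\mathcal P}$, $T_{\mathcal P}$ and $N_{\mathcal P}$ for the projector, tangent cone and normal cone of a convex set $\mathcal P$. "Definable" refers to a fixed o-minimal structure, and "subanalytic" means globally subanalytic. The latter class contains semialgebraic functions and analytic functions restricted to compact boxes. We freely use cell decomposition, definable choice and, in the subanalytic case, Puiseux expansions [17].

## II. Problem formulation

### A. Model predictive control

At each time step, the controller receives a data vector $d$ and returns a solution $y(d)$ of

$$
\min_y\ \ell(y,d)\quad\text{s.t.}\quad g_i(y,d)=0\ \ (i\in\mathcal E),\qquad g_i(y,d)\le0\ \ (i\in\mathcal I).\tag{1}
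$$

The functions $\ell$ and $g$ are $C^2$ and definable. For the QP of [1], $d$ collects the matrices and vectors of the problem.

### B. Closed-loop objective

Given $\bar x_0$, $y_{-1}$ and a parameter $p$, the closed loop is

$$
y_t=y\big(d(\bar x_t,y_{t-1},p)\big),\qquad \bar x_{t+1}=f(\bar x_t,\bar u_t),\qquad t=0,\dots,T,\tag{2}
$$

where the input $\bar u_t$ is a subvector of $y_t$. We minimize

$$
\mathcal C(p)=\mathcal C_0(\bar x_0,\dots,\bar x_{T+1},y_0,\dots,y_T,p)
$$

over a compact polytope $\mathcal P\subset\mathbb R^n$ with nonempty interior.

## III. Stratified Jacobians

We keep the chain rule that defines conservative Jacobians, and drop local boundedness and closedness of the graph.

**Definition 1.** Let $\varphi$ be a definable map on a set $A$. A definable map $\mathcal J$, assigning a nonempty set of matrices to each point of $A$, is a *stratified Jacobian* of $\varphi$ if every definable curve $x(t)$ in $A$ satisfies, for all but finitely many $t$,

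$$
\tfrac{d}{dt}\varphi(x(t))=J\dot x(t)\qquad\text{for all }J\in\mathcal J(x(t)).\tag{3}
$$

Definable conservative Jacobians are examples. The next lemma is known in that case [3], [18], and its proof does not need boundedness.

**Lemma 1.** Products of stratified Jacobians are stratified Jacobians of the composition. Moreover, $A$ has a finite partition into definable $C^2$ manifolds $S$, on which $\varphi$ is $C^2$, such that every $J\in\mathcal J(x)$ agrees with $D(\varphi|_S)(x)$ on $T_xS$.

*Proof.* The image of a definable curve is a definable curve, so applying (3) twice gives the first claim.

For the second, decompose $A$ into $C^2$ cells on which $\varphi$ is $C^2$, and fix definable coordinates on each cell. By (3), the points where some $J$ gives the wrong $i$-th partial derivative meet each $i$-th coordinate line in a finite set. They therefore form a set of lower dimension. Remove the closures of these sets from the cell, and repeat on the removed part. ∎

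## IV. Differentiating the MPC policy

For a multiplier $z$, let $\mathcal L=\ell+z^\top g$, $W=\nabla^2_{yy}\mathcal L$ and $A=D_yg$, evaluated at $(y(d),d)$. Write $A_i$ for the rows of $A$.

**Assumption 1.** The map $y$ is definable. For each $d$ in its domain, $y(d)$ has a Karush–Kuhn–Tucker multiplier $z$ for which $W$ is positive definite on

$$
\{a:\ A_ia=0\text{ whenever }i\in\mathcal E\text{ or }z_i>0\}.
$$

Every feasible, strongly convex QP satisfies this assumption, with any multiplier.

Fix $\gamma>0$. Let $B$ be diagonal, with $B_{ii}=1$ if $i\in\mathcal E$ or $z_i>0$, with $B_{ii}=0$ if $g_i<0$, and with $B_{ii}\in[0,1]$ otherwise. Set

$$
\mathcal U=\begin{bmatrix}W&A^\top\\ \gamma BA&B-I\end{bmatrix},\qquad
\mathcal V=\begin{bmatrix}\nabla^2_{yd}\mathcal L\\ \gamma B\,D_dg\end{bmatrix}.
$$

A *generalized inverse* is any matrix $\mathcal U^-$ with $\mathcal U\mathcal U^-\mathcal U=\mathcal U$, for instance the pseudoinverse.

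**Theorem 1.** Under Assumption 1, the matrices

$$
-[\,I\ \ 0\,]\,\mathcal U^-\mathcal V,\tag{4}
$$

taken over all such $z$, $B$ and $\mathcal U^-$, form a stratified Jacobian of $y$.

*Proof.* We first show that every $(a,b)\in\ker\mathcal U$ has $a=0$. The second block row reads $\gamma B_{ii}A_ia=(1-B_{ii})b_i$. Hence $b_iA_ia\ge0$ for all $i$, and $A_ia=0$ when $B_{ii}=1$. The first block row gives $a^\top Wa=-b^\top Aa\le0$. Assumption 1 forces $a=0$.

The family (4) is definable. Suppose that (3) fails at infinitely many times along a definable curve $d(t)$. Then it fails on an interval. Choose offending $z(t)$, $B(t)$ and $\mathcal U^-(t)$ definably. Shrink the interval until $d,y,z$ are $C^1$ and all $z_i$ and $g_i$ have constant sign.

If $B_{ii}(t)>0$, then $g_i$ vanishes throughout the interval. If $B_{ii}(t)<1$, then $z_i$ does. Therefore

$$
\gamma B_{ii}\tfrac{d}{dt}g_i+(B_{ii}-1)\dot z_i=0.
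$$

Together with the derivative of $\nabla_y\mathcal L=0$, this gives $\mathcal U\xi=-\mathcal V\dot d$ for $\xi=(\dot y,\dot z)$. The vector $-\mathcal U^-\mathcal V\dot d=\mathcal U^-\mathcal U\xi$ differs from $\xi$ by an element of $\ker\mathcal U$. Its first block is therefore $\dot y$, a contradiction. ∎

**Remark 1.** For a QP, eliminating the first block gives the matrix $U=B(I-\gamma AW^{-1}A^\top)-I$ of [1, Theorem 1]. It thus suffices to replace $U^{-1}$ there by a pseudoinverse. Under LICQ nothing changes. Without LICQ, the full sensitivity system can be inconsistent, yet (3) still holds.

## V. Closed-loop optimization scheme

### A. Backpropagation

**Assumption 2.** The closed loop (2) is defined for all $p\in\mathcal P$, and $\mathcal C$ is continuous on $\mathcal P$. The maps $\ell,g,y,f,d,\mathcal C_0$ are subanalytic. The last three come with subanalytic stratified Jacobians, such as their Clarke Jacobians if they are locally Lipschitz.

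Backpropagation multiplies these Jacobians with (4) along (2). By Lemma 1 and Theorem 1, its possible outputs form a stratified Jacobian $\mathcal J_{\mathcal C}$ of $\mathcal C$. We write its elements as vectors.

### B. Critical points

The next definition is modeled on the weak slope of [19].

**Definition 2.** Let $D:\mathcal P\rightrightarrows\mathbb R^n$. A point $p^*\in\mathcal P$ is *critical for $D$* if there is no $h\in C^{1,1}(\mathbb R^n)$ such that, for all $p\in\mathcal P$ near $p^*$,

$$
\nabla h(p)\in T_{\mathcal P}(p),\qquad \langle\nabla h(p),v\rangle\le-1\quad\text{for all }v\in D(p).\tag{5}
$$

We call $p^*$ *stationary* if it is critical for $D=\{\nabla\mathcal C\}$. This map is taken to be empty except at interior points near which $\mathcal C$ is $C^1$.

Stationarity depends only on $\mathcal C$ and $\mathcal P$, and not on how backpropagation resolves degeneracies.

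**Proposition 1.** Let Assumptions 1 and 2 hold, and let $D$ be $\mathcal J_{\mathcal C}$ or $\{\nabla\mathcal C\}$.

1. Every local minimizer is stationary.
2. If $D$ is bounded near $p^*$, then $p^*$ is critical if and only if $0\in\operatorname{conv}\bar D(p^*)+N_{\mathcal P}(p^*)$, where $\bar D$ is the graph closure. In particular, stationarity is Clarke stationarity wherever $\mathcal C$ is locally Lipschitz, with gradients taken from within $\mathcal P$.
3. There is a finite partition of $\mathcal P$ into manifolds such that, at each critical point, the gradient of $\mathcal C$ along its manifold vanishes. There are only finitely many critical values.

*Proof.* See Appendix F. ∎

### C. Optimization algorithm

Consider the iteration

$$
p^{k+1}=P_{\mathcal P}[p^k-\alpha_kv_k],\qquad v_k\in\mathcal J_{\mathcal C}(q^k),\tag{6}
$$

with $p^0,q^k\in\mathcal P$ and $\alpha_k>0$. BP-MPC is the case $q^k=p^k$. Define

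$$
\tau_k=\sum_{i<k}\alpha_i,\qquad e_k=(1+\|v_k\|)\|q^k-p^k\|+\alpha_k(1+\|v_k\|)^2 .
$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that $\tau_k\to\infty$ and $e_k\to0$.

1. The values $\mathcal C(p^k)$ converge. Every accumulation point of $p^k$ is critical for each map $D$ with $v_k\in D(q^k)$ for all $k$, and in particular for $\mathcal J_{\mathcal C}$.
2. There is an $N$, depending only on the problem, with the following property. If $e_k=O(\tau_k^{-N})$, then $p^k$ converges to a point $p^*$, and $\|p^k-p^*\|=O(\tau_k^{-\sigma})$ for some $\sigma>0$.

*Proof.* See Appendices A–E. ∎

In the setting of [1], $v_k$ is bounded and $q^k=p^k$, so $e_k\to0$ just means $\alpha_k\to0$. In general, the following safeguard enforces the hypotheses.

**Algorithm 1** (Safeguarded BP-MPC). Given $p^0\in\mathcal P$ and $\alpha_k\in(0,1)$, repeat for $k=0,1,\dots$:

1. Draw $q^k$ uniformly from $\{q\in\mathcal P:\|q-p^k\|\le\sqrt{\alpha_k}\}$.
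2. Simulate (2) with parameter $q^k$, and backpropagate to obtain $v_k$.
3. Set $\eta_k=\exp(-\sqrt{\log(1/\alpha_k)})$. If $\sqrt{\alpha_k}(1+\|v_k\|)\le\eta_k$, apply (6). Otherwise set $p^{k+1}=p^k$.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. The probability that Algorithm 1 rejects step $k$ tends to zero. Almost surely, $\mathcal C(p^k)$ converges and every accumulation point is stationary. If also $\alpha_k=O(1/k)$, then almost surely $p^k$ converges to a stationary point.

*Proof.* See Appendix F. ∎

## VI. Examples

### A. Soft constraints

Consider the soft-constrained MPC of [1, Section VI-D], and suppose that some input satisfies the input constraints strictly. The equality constraints have full row rank, and large slacks give a strictly feasible point. The feasible set therefore varies continuously with the data. By strong convexity, so does the solution.

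Hence $\mathcal C$ is continuous whenever $f$, $d$ and $\mathcal C_0$ are. For subanalytic data, Theorem 3 applies with no condition on the active constraints. The prediction model may be tuned or relinearized online.

### B. A policy without a conservative Jacobian

Consider the one-step problem

$$
\min_u\ (u_1-1)^2+u_2^2\quad\text{s.t.}\quad u_1\le0,\qquad x^+=x+u_1+bu_2\le0 .
$$

For $b\ne0$ and $0\le x\le b^2$, the solution is $u=(0,-x/b)$, with multipliers $2-2x/b^2$ and $2x/b^2$. The policy is thus not Lipschitz near $(x,b)=(0,0)$, which is the phenomenon of [6]. Softening the state bound with a linear penalty weight above $2$ leaves these solutions unchanged. In particular, simple input and state bounds do not guarantee LICQ.

### C. Failure without a safeguard

The QP $\min\{y^2:\ |p|y\ge|p|^{3/2}\}$ has locally Lipschitz data and solution $y=\sqrt{|p|}$. Take $\mathcal C=y$ on $[-1,1]$ and $q^k=p^k$.

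In round $m$, start at $p=\pm1$ and move monotonically to $|p|=4^{-m-2}$. This can be done with steps whose sum exceeds $1$ and whose squares sum to at most $2^{-m}$. One further step of size $2^{-m}$ lands at the opposite endpoint. Thus $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, but the cost oscillates forever. The step conditions of [1] alone do not suffice without LICQ.

## VII. Conclusion

Backpropagation through MPC obeys the chain rule without LICQ, and continuity of the closed-loop cost suffices for safeguarded tuning to converge. Our results do not cover discontinuous costs or convergence in general o-minimal structures. They also do not assert that the limit is a local minimizer.

## Appendix

Below, $x,y,z$ denote points of $\mathbb R^n$, and $C,c>0$ are constants that may change between lines. For a vector field $\xi$, let $|\xi|_{\rm Lip}$ be its supremum norm plus its Lipschitz constant. A field is *tangent* to a partition into manifolds, called strata, if $\xi(x)\in T_xS$ whenever $x$ lies in the stratum $S$.

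### A. Tools

We use five published results.

**(T1) Preparation** [20], [21]. The domain of a subanalytic function $\phi$ splits into finitely many cells such that, on each open cell,

$$
\phi(x)=a(x')|x_n-\theta(x')|^{s}\,U(\psi(x)),\qquad x=(x',x_n).
$$

Here $x_n\ne\theta(x')$, and $\psi$ is bounded, with components $a_i(x')|x_n-\theta(x')|^{s_i}$. The exponents are rational, and $a,a_i,\theta$ are subanalytic. The function $U$ is analytic and nonzero near the closure of the range of $\psi$.

**(T2) Lipschitz stratification** [21], [22]. Let $X\subset\mathbb R^n$ be compact and subanalytic, with a given finite subanalytic partition. There are closed subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X$ with the following properties. Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold, and the components of these manifolds refine the partition. If $K$ is compact and $X^{j-1}\subset K\subset X^j$, every Lipschitz tangent field on $K$ extends to a tangent field on $X$. The extension increases $|\cdot|_{\rm Lip}$ by at most a factor $C$ independent of $K$.

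**(T3) Quasiconvex pieces** [23]. A bounded subanalytic set is a finite union of sets in each of which any two points $x,y$ are joined by a path of length at most $C\|x-y\|$.

**(T4) Whitney extension** [24, Ch. VI]. Let a function $\phi$ and a field $\nu$ on a compact set $K$ satisfy $|\phi|\le L$, $|\nu|_{\rm Lip}\le L$ and

$$
|\phi(y)-\phi(x)-\langle\nu(x),y-x\rangle|\le L\|x-y\|^2 .
$$

Then some $h\in C^{1,1}(\mathbb R^n)$ has $(h,\nabla h)=(\phi,\nu)$ on $K$ and $|\nabla h|_{\rm Lip}\le CL$.

**(T5) Morrey's lemma** [25, Thm. 7.19]. Let $0<\kappa<1$. If a continuous $u\in W^{1,1}_{\rm loc}$ satisfies $\int_{B_r}\|\nabla u\|\le Lr^{n-1+\kappa}$ for all balls $B_r$ of radius $r$, then $u$ is $\kappa$-Hölder with constant $CL$.

Extend $\mathcal C$ to $\mathbb R^n$ as $\mathcal C\circ P_{\mathcal P}$. Its modulus of continuity is subanalytic, so $\mathcal C$ is $\kappa$-Hölder for some $\kappa\in(0,1)$. On lines parallel to an axis, $\mathcal C$ has a uniformly bounded number of monotone $C^1$ pieces. Its variation on a chord of $B_r$ is therefore at most $Cr^\kappa$. By Fubini's theorem, $\mathcal C\in W^{1,1}_{\rm loc}$ and

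$$
\int_{B_r}\|\nabla\mathcal C\|\le Cr^{n-1+\kappa}.\tag{7}
$$

### B. Derivatives along tangent fields

Estimates of the next type are due to Parusiński [21]. We prove the form we need.

**Lemma 2.** For every subanalytic $\phi$, there are a finite subanalytic partition of $\mathbb R^n$ into manifolds and a constant $C$ with the following property. Every $L$-Lipschitz tangent field $\xi$ satisfies $|\langle\nabla\phi,\xi\rangle|\le CL|\phi|$ at all points near which $\phi$ is $C^1$.

*Proof.* Call such a function *good*. Partitions can be refined, and the inequality extends by continuity. We may therefore argue piecewise and ignore nowhere dense sets.

We use induction on $n$, the case $n=0$ being trivial. A function that omits one variable is good: take cylindrical strata and freeze that variable in $\xi$. Goodness is preserved by products, by rational powers of absolute values, and by sums of terms with the same sign. The factor $U(\psi)$ in (T1) is good if the components of $\psi$ are, because $\psi$, $\nabla U(\psi)$ and $1/U(\psi)$ are bounded. It remains to treat $\phi=x_n-\theta(x')$.

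Work over an open cell on which $\theta$ is $C^2$, and make the graph of $\theta$ a union of strata. Then $w=\langle\nabla\phi,\xi\rangle$ vanishes on this graph. If all $|\partial_i\theta|\le1$, then $w$ is $CL$-Lipschitz in $x_n$, so $|w|\le CL|\phi|$.

Otherwise, subdivide and relabel so that $|\partial_1\theta|\ge1$ is the largest partial derivative and the $x_1$-fibers of the cell are intervals. Since $\partial_1\theta$ omits $x_n$, it is good. Almost everywhere on a fiber, we get

$$
|\partial_1w|\le L\|\nabla\phi\|+|\langle\nabla\partial_1\theta,\xi\rangle|\le CL|\partial_1\phi|.
$$

The function $\phi$ is monotone on the fiber. If it has a zero there, integration from that zero gives $|w|\le CL|\phi|$.

If it has none, the supremum or infimum $\theta_0$ of $\theta$ on the fiber lies between $x_n$ and $\theta(x')$. Then $\phi=(x_n-\theta_0)+(\theta_0-\theta)$. These terms have the same sign and omit $x_1$ and $x_n$, respectively, so their sum is good. ∎

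Fix a finite subanalytic partition $\mathcal S$ of $\mathbb R^n$ into $C^2$ manifolds on which $\mathcal C$ is $C^2$. Choose it so that $\mathcal P$ is a union of strata, Lemma 1 holds for $\mathcal J_{\mathcal C}$, and Lemma 2 holds for each $\partial_i\mathcal C$.

**Lemma 3.** If $\xi$ is $L$-Lipschitz and tangent to $\mathcal S$, the derivative of $\mathcal C$ along $\xi$ is $\kappa$-Hölder on $\mathbb R^n$, with constant $CL$.

*Proof.* Let $\Phi_t$ be the flow of $\xi$. By uniqueness of solutions, the set of times a trajectory spends in a given stratum is open. Since $\mathbb R$ is connected, each trajectory stays in one stratum.

On open strata, Lemma 2 gives $\|\frac{d}{dt}\nabla\mathcal C(\Phi_t)\|\le CL\|\nabla\mathcal C(\Phi_t)\|$. Also $\|D\Phi_t-I\|\le e^{Lt}-1$ almost everywhere. For small $t>0$, the continuous $W^{1,1}_{\rm loc}$ function $u_t=(\mathcal C\circ\Phi_t-\mathcal C)/t$ therefore satisfies $\|\nabla u_t\|\le CL\|\nabla\mathcal C\|$ almost everywhere. By (7) and (T5), it is $\kappa$-Hölder with constant $CL$. Let $t\to0$. ∎

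### C. Test functions

Let $X$ be a closed ball containing the $2$-neighborhood of $\mathcal P$, and apply (T2) to $X$ and $\mathcal S$. From now on, strata are those given by (T2). Let $G(x)$ be the gradient of $\mathcal C$ along the stratum of $x$.

A *test function* is an $h\in C^{1,1}(\mathbb R^n)$ whose gradient is bounded and is tangent on $X$. Write $\|h\|=|\nabla h|_{\rm Lip}$ and $w_h=\langle\nabla h,G\rangle$. Apply Lemma 3 to $\nabla h$ multiplied by a cutoff supported in $X$. This gives

$$
|w_h(x)-w_h(y)|\le C\|h\|\,\|x-y\|^\kappa\tag{8}
$$

for $x,y$ within distance $1$ of $\mathcal P$. Thus $w_h$ is continuous, although $G$ may be unbounded.

**Lemma 4.** Let $K$ be compact with $X^{j-1}\subset K\subset X^j$. Let $h_0\in C^{1,1}(\mathbb R^n)$ have tangent gradient on $K$ and $|\nabla h_0|_{\rm Lip}\le L$. Then some test function $h$ has the same value and gradient as $h_0$ on $K$, and $\|h\|\le CL$.

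*Proof.* Put $M=X^j\setminus X^{j-1}$ and $r(x)=\min\{1,\operatorname{dist}(x,X^{j-1})\}$. Let $\Pi_x$ project onto the normal space of the stratum at $x$.

For $x\in M$, apply (T2) to a field that vanishes on $X^{j-1}$ and equals a unit tangent vector $e$ at $x$. This gives $\|\Pi_ye\|\le C\|x-y\|/r(x)$. The tangent spaces of $M$ have equal dimension, so

$$
\|\Pi_x-\Pi_y\|\le C\|x-y\|/r(x)\qquad(x,y\in M).\tag{9}
$$

Cover $M$ by pieces $A$ as in (T3). Integrating (9) along a short path in $A$, and passing to limits, gives

$$
\|\Pi_x(y-x)\|\le C\|x-y\|^2/r(x)\qquad(x,y\in\bar A\cap M).\tag{10}
$$

We now correct $h_0$ on one piece. By (T2), extend $\nabla h_0|_K$ to a tangent field $\xi$. The field $b=\nabla h_0-\xi$ vanishes on $K$ and has $|b|_{\rm Lip}\le CL$. In particular, $\|b(x)\|\le CL\,r(x)$.

On $K\cup\bar A$, set $\nu(x)=\Pi_xb(x)=\Pi_x\nabla h_0(x)$. Then

$$
\|\nu(x)-\nu(y)\|\le CL\|x-y\|,\qquad |\langle\nu(x),y-x\rangle|\le CL\|x-y\|^2 .
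$$

If one of the points is in $K$, this follows from $\|\nu\|\le CL\operatorname{dist}(\cdot,K)$. Otherwise it follows from (9) and (10).

By (T4), some $h_1$ has $(h_1,\nabla h_1)=(0,\nu)$ on $K\cup\bar A$ and $|\nabla h_1|_{\rm Lip}\le CL$. The function $h_0-h_1$ has tangent gradient on $K\cup\bar A$, and its value and gradient on $K$ are unchanged. Replace $K$ by $K\cup\bar A$, and repeat over the remaining pieces and higher dimensions. The number of steps is bounded. ∎

### D. A descent inequality

A Lipschitz curve $x:[s,t]\to\mathcal P$ with $t-s\le1$ is a *$\delta$-curve* if every test function $h$ satisfies

$$
\big|\tfrac{d}{d\tau}h(x(\tau))+w_h(x(\tau))\big|\le\delta\|h\|\quad\text{almost everywhere}.\tag{11}
$$

We use the convention $\operatorname{dist}(x,\emptyset)=\infty$.

**Lemma 5.** There is an $\omega\ge4$ such that the following holds for all small $\varrho>0$, with $R=\varrho^\omega$. Let $x$ be an $R$-curve that stays within $R$ of $X^j$ and at distance at least $\varrho$ from $X^{j-1}$. Suppose that its endpoints lie within $R^\omega$ of $X^j$. Let $z(\tau)\in X^j$ be a measurable choice of nearest point to $x(\tau)$. Then both

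$$
\Big|\mathcal C(x(t))-\mathcal C(x(s))+\int_s^t\|G(z)\|^2\Big|\quad\text{and}\quad\Big\|x(t)-x(s)+\int_s^tG(z)\Big\|
$$

are at most $R^3+\varrho(t-s)$.

*Proof.* The set $K_\varrho=\{z\in X^j:\operatorname{dist}(z,X^{j-1})\ge\varrho/2\}$ contains every $z(\tau)$. It is a compact subset of the manifold $M=X^j\setminus X^{j-1}$.

Let $\phi$ be $\mathcal C$ or a coordinate function. Prescribe the value and gradient $(\phi,\nabla_M\phi)$ on $K_\varrho$, and $(0,0)$ on $X^{j-1}$. The least constant $L$ in (T4) for these data is finite, because $M$ and $\phi|_M$ are $C^2$. It is subanalytic in $\varrho$, so it grows at most polynomially as $\varrho\to0$. By (T4) and Lemma 4, some test function $h$ realizes these data with $\|h\|\le\varrho^{-N_1}$, for a fixed $N_1\ge0$.

Integrate (11). At the endpoints, replacing $h(x)$ by $\phi(x)$ costs at most $C\varrho^{-N_1}R^{\omega\kappa}$. By (8), replacing $w_h(x)$ by $w_h(z)=\langle\nabla_M\phi,G\rangle(z)$ costs at most $C\varrho^{-N_1}R^\kappa$ per unit time. The error in (11) obeys the same bound. Choose $\omega$ with $\kappa\omega\ge N_1+4$. ∎

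**Lemma 6.** There is an $N_0$ such that the following holds for all small $\varepsilon>0$ and all $\lambda\in[\varepsilon,1]$. Let $x$ be an $\varepsilon^{N_0}$-curve, and suppose that $\|G\|\ge m\ge0$ within distance $\varepsilon$ of it. Then

$$
\mathcal C(x(t))-\mathcal C(x(s))+2^{-n-1}\lambda\|x(t)-x(s)\|\le\tfrac12(\lambda^2-m^2)(t-s)+3\varepsilon .\tag{12}
$$

*Proof.* Define $\varrho_0=\varepsilon$, $R_j=\varrho_j^\omega$ and $\varrho_{j+1}=R_j^\omega$. Choose $N_0$ so that $\varepsilon^{N_0}=R_n$. Put $\mu=\frac12(\lambda^2-m^2)+2\varepsilon$. For $a\ge0$ and a subinterval $[u,u']$, let

$$
E_a=\mathcal C(x(u'))-\mathcal C(x(u))+a\lambda\|x(u')-x(u)\|-\mu(u'-u).
$$

This quantity is nondecreasing in $a$ and subadditive under concatenation of intervals. We prove the following claim by downward induction on $j$.

*With $a=2^{j-n-1}$, we have $E_a\le\varrho_j$ on every subinterval on which $\operatorname{dist}(x,X^{j-1})\ge\varrho_j$.*

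The claim is vacuous for $j=n+1$, and for $j=0$ it implies (12). Assume it for $j+1$, and write $R=R_j$ and $\rho=\varrho_{j+1}\le R^4$. Fix a subinterval as in the claim, and let $\mathcal T$ be the set of its times with $\operatorname{dist}(x,X^j)\le\rho$. If $\mathcal T$ is empty, the induction hypothesis applies directly. Otherwise we cut the subinterval into three kinds of pieces.

*End pieces.* The parts before $\min\mathcal T$ and after $\max\mathcal T$ have $E_a\le E_{2a}\le\rho$ each.

*Long excursions.* These are the gaps of $\mathcal T$ in which $\operatorname{dist}(x,X^j)$ reaches $R$. There are finitely many, by uniform continuity. Split such a gap at a time when the distance is $R$. Each half has displacement at least $R-\rho$ and satisfies $E_{2a}\le\rho$. Since $\lambda\ge R$ and $\varepsilon$ is small, the whole gap has

$$
E_a\le2\rho-2a\lambda(R-\rho)\le-2R^3 .
$$

*Remaining intervals.* These have endpoints in $\mathcal T$ and stay within $R$ of $X^j$, so Lemma 5 applies with $\varrho=\varrho_j$. Since $\lambda\|G\|-\|G\|^2\le\frac12(\lambda^2-m^2)$ and $\varrho_j\le\varepsilon$, each has $E_a\le2R^3$.

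The remaining intervals outnumber the long excursions by at most one. Summing gives $E_a\le2\rho+2R^3\le\varrho_j$. ∎

### E. Proof of Theorem 2

*Step 1: interpolation.* Let $x(\tau)$ be piecewise linear with $x(\tau_k)=p^k$. On $(\tau_k,\tau_{k+1})$ we have $\dot x=-v_k-\nu_k$, where $\nu_k\in N_{\mathcal P}(p^{k+1})$ and $\|\nu_k\|\le\|v_k\|$. Also $\|p^{k+1}-p^k\|\le\alpha_k\|v_k\|$. Hence $x(\tau)$ lies within $e_k/(1+\|v_k\|)$ of both $q^k$ and $p^{k+1}$. Every $h\in C^{1,1}$ therefore satisfies

$$
\Big|\tfrac{d}{d\tau}h(x)+\langle\nabla h(q^k),v_k\rangle+\langle\nabla h(p^{k+1}),\nu_k\rangle\Big|\le2e_k\operatorname{Lip}(\nabla h).\tag{13}
$$

For a test function, the first inner product equals $w_h(q^k)$, by Lemma 1. The second vanishes, because the stratum of $p^{k+1}$ lies in $\mathcal P$. By (8), condition (11) holds after a large time $\tau$ with

$$
\delta(\tau)=C\sup\{e_k^\kappa:\tau_{k+1}>\tau\}.
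$$

Thus (12) applies after time $\tau$ with $\varepsilon(\tau)=\delta(\tau)^{1/N_0}$, which decreases to zero.

*Step 2: a Łojasiewicz inequality.* Let $\mathcal C^*=\liminf_{\tau\to\infty}\mathcal C(x(\tau))$. There are $b_0\in(0,1)$ and $\vartheta\in[3/4,1)$ such that

$$
\|G(z)\|\ge c\,(\mathcal C(z)-\mathcal C^*)^\vartheta\quad\text{if }z\in X,\ \ 0<\mathcal C(z)-\mathcal C^*<b_0 .\tag{14}
$$

We recall the classical argument. The claim is vacuous if the level sets $X\cap\{\mathcal C=\mathcal C^*+b\}$ are empty for small $b>0$. Otherwise, let $m(b)$ be the infimum of $\|G\|$ on this set. Choose $z(b)$ in it definably, with $\|G(z(b))\|\le m(b)+b$. For small $b$, this bounded curve lies in one stratum, and its Puiseux expansion gives $\|z'(b)\|\le Cb^{-\vartheta}$. Hence $1=\langle G,z'\rangle\le C(m(b)+b)b^{-\vartheta}$, which proves (14).

*Step 3: convergence of the cost.* Let $\Delta(\tau)=\mathcal C(x(\tau))-\mathcal C^*$. Taking $\lambda=\varepsilon$ in (12) gives, for large integers $i$ and $i\le s\le t\le i+1$,

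$$
\Delta(t)\le\Delta(s)-\tfrac12m^2(t-s)+4\varepsilon(i).\tag{15}
$$

The choice $m=0$ is always allowed.

Put $\zeta_i=C_1\varepsilon(i)^{\kappa/2}$ with $C_1$ large, and suppose that $\zeta_i\le\Delta(i)\le b_0/2$. If $\Delta$ falls to $\Delta(i)/2$ in $[i,i+1]$, then (15) gives $\Delta(i+1)\le\frac34\Delta(i)$. Otherwise, by (15) and Hölder continuity, $\mathcal C-\mathcal C^*$ lies in $[\Delta(i)/4,b_0)$ within distance $\varepsilon(i)$ of this piece of the curve. By (14), we may then take $m=c(\Delta(i)/4)^\vartheta$, and our choice of $C_1$ ensures $4\varepsilon(i)\le m^2/4$.

In both cases,

$$
\Delta(i+1)\le\Delta(i)-c\,\Delta(i)^{2\vartheta}.\tag{16}
$$

If instead $\Delta(i)<\zeta_i$, then $\Delta(i+1)\le2\zeta_i$. Consequently, once $\Delta(i)\le b_0/2$ for a large $i$,

$$
\Delta(l)\le\max\{\Delta(i),2\zeta_i\}\qquad\text{for all integers }l\ge i.\tag{17}
$$

By (15) and the definition of $\mathcal C^*$, we have $\liminf_i\Delta(i)=0$. Now (17) and (15) give $\Delta(\tau)\to0$.

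*Step 4: criticality.* Use (12) with $m=0$ and an arbitrarily small fixed $\lambda$. It shows that the diameter of $x([s,s+1])$ tends to zero as $s\to\infty$.

Suppose that $x(s_l)\to p^*$ with $s_l\to\infty$, and that $h$ satisfies (5) near $p^*$. By (13), $\frac{d}{d\tau}h(x)\ge1-o(1)$ on $[s_l,s_l+1]$. This contradicts the vanishing diameters and proves part 1.

*Step 5: convergence of the iterates.* Take $N=6N_0/\kappa^2$, so that $\varepsilon(i)\le\zeta_i=O(i^{-3})$. Put $\beta=1/(2\vartheta-1)\in(1,2]$.

While (16) holds and $\Delta$ stays positive, $\Delta^{-1/\beta}$ increases by at least a fixed constant per step. If this happens at all integers in $[i/2,i]$, then $\Delta(i)\le Ci^{-\beta}$. Otherwise (17) gives the same bound. In the other direction, summing (15) to infinity gives $\Delta(\tau)\ge-C\tau^{-2}$. Hence $|\Delta(\tau)|\le C\tau^{-\beta}$.

For large $s$ and $t\in[s,2s]$, cut $[s,t]$ into at most $s+1$ intervals of length at most one. Sum (12) over them, with $m=0$ and $\lambda=s^{-(1+\beta)/2}\ge\varepsilon(s)$. This gives

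$$
\lambda\|x(t)-x(s)\|\le C\big(s^{-\beta}+\lambda^2s+s\,\varepsilon(s)\big)\le Cs^{-\beta}.
$$

Thus $\|x(t)-x(s)\|\le Cs^{-(\beta-1)/2}$. Summing over dyadic intervals proves part 2, with $\sigma=(\beta-1)/2$. ∎

### F. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* For part 1, suppose that $h$ satisfies (5) for $D=\{\nabla\mathcal C\}$. The flow $\Phi_t$ of $\nabla h$ is bi-Lipschitz, and for small $t>0$ it keeps points of $\mathcal P$ near $p^*$ inside $\mathcal P$. Since $\mathcal C\in W^{1,1}_{\rm loc}$, almost every such point $p$ satisfies

$$
\mathcal C(\Phi_tp)-\mathcal C(p)=\int_0^t\langle\nabla\mathcal C,\nabla h\rangle(\Phi_sp)\,ds\le-t .
$$

By continuity, $\mathcal C(\Phi_tp^*)\le\mathcal C(p^*)-t$. So $p^*$ is not a local minimizer.

For part 2, let $Z=\operatorname{conv}\bar D(p^*)+N_{\mathcal P}(p^*)$, a closed convex set. If (5) holds, then $\langle\nabla h(p^*),\cdot\rangle\le-1$ on $Z$, so $0\notin Z$. Conversely, if $0\notin Z$, separation gives $e\in T_{\mathcal P}(p^*)$ with $\langle e,\cdot\rangle\le-2$ on $\bar D(p^*)$. Because $\mathcal P$ is a polytope and $D$ is bounded near $p^*$, the function $h=\langle e,\cdot\rangle$ satisfies (5).

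For part 3, suppose that $p^*\in X^j\setminus X^{j-1}$ and $G(p^*)\ne0$. Lemma 4 with $K=X^{j-1}\cup\{p^*\}$ gives a test function with $\nabla h(p^*)=-2G(p^*)/\|G(p^*)\|^2$. By (8), $w_h\le-1$ near $p^*$, so (5) holds. Hence $G$ vanishes at every critical point. The set $\{G=0\}$ splits into finitely many connected $C^1$ cells, each inside one stratum, and $\mathcal C$ is constant on each. ∎

*Proof of Theorem 3.* Almost surely, every $q^k$ lies in an open stratum. There $v_k=\nabla\mathcal C(q^k)$, by Lemma 1.

By convexity of $\mathcal P$, the sampling set has volume at least $c\,\alpha_k^{n/2}$. By (7) and Markov's inequality, the conditional probability of rejection given the past is at most

$$
\frac{\sqrt{\alpha_k}\,\big(1+C\alpha_k^{(\kappa-1)/2}\big)}{\eta_k}\le\frac{C\alpha_k^{\kappa/2}}{\eta_k}\longrightarrow0 .
$$

By the conditional Borel–Cantelli lemma for bounded nonnegative variables, the accepted steps almost surely have infinite sum. Each accepted step has $e_k\le\eta_k+\eta_k^2\to0$. Delete the rejected steps and apply part 1 of Theorem 2 with $D=\{\nabla\mathcal C\}$.

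If $\alpha_k=O(1/k)$, the accepted steps up to iteration $k$ sum to $O(\log k)$. Meanwhile $\eta_k=O((\log k)^{-N})$ for every $N$. Part 2 of Theorem 2 therefore applies. ∎
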